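\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ME}{\mathit{ME}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Polynomial energy barriers in full-RSB spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spherical mixed even $p$-spin models without external field that contain $2$-spin and $4$-spin interactions and satisfy the concavity criterion for full replica symmetry breaking. It has been predicted that the highest peaks of such models are separated by barriers smaller than any power of the dimension $N$. We disprove this. With high probability, every connected component of the set of configurations within $N^{2/9-o(1)}$ of the maximum energy has vanishing normalized diameter. In the other direction, the set of configurations within $N^{1/3+o(1)}$ of the maximum contains a path between two antipodal points, and every such path has stretched exponential length. The lower bounds rest on an ultrametric inequality with polynomial error for near maxima.
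\end{abstract}

\section{Introduction and main results}

This paper concerns the passes between the highest peaks of a Gaussian random function on a high dimensional sphere. How far must one descend from the summit in order to reach a distant peak? How long is the trip?

When the Parisi measure has a gap in its support, one expects a descent of order $N$, and Auffinger and Chen \cite{AC} proved this for a class of models with one step of replica symmetry breaking. For models with full replica symmetry breaking (FRSB), they showed that near maxima occur at every distance from one another. Following \cite[Section 9]{CK}, they stated the expectation that the barriers between such peaks grow more slowly than any power of $N$. Sellke \cite{Se} records the same prediction in terms of level sets: a depth of order one may suffice to create components of macroscopic diameter. We show that the depth required lies between two fractional powers of $N$.

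Let $S_N=\{\sigma\in\mathbb R^N:|\sigma|^2=N\}$. The Hamiltonian of the spherical mixed even $p$-spin model without external field is
$$
H_N(\sigma)=\sum_{p\in2\mathbb N}\frac{c_p^{1/2}}{N^{(p-1)/2}}\sum_{1\le i_1,\ldots,i_p\le N}g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
$$
where the $g$'s are i.i.d.\ standard Gaussian, $c_p\ge0$ and $\sum_p2^pc_p<\infty$. Its covariance is $N\xi(R_{1,2})$, where $\xi(s)=\sum_pc_ps^p$ and $R_{1,2}=R(\sigma^1,\sigma^2)=\sigma^1\cdot\sigma^2/N$ is the overlap. Set $\kappa=\sqrt{\xi''}$. Throughout the paper we assume that
\begin{equation}\label{frsb}
c_2>0,\qquad c_4>0,\qquad 1/\kappa\ \text{ is concave on }[0,1].
\end{equation}
This is the FRSB class of \cite{AC} at zero field, with the additional requirement $c_4>0$. It contains $\xi(s)=(1-c)s^2+cs^4$ for $0<c\le1/13$. By \cite[Proposition 2]{CS},
$$
\ME:=\lim_{N\to\infty}\frac1N\max_{S_N}H_N=\int_0^1\kappa(s)\,ds.
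$$
We measure depth either from the actual maximum or from its limit, and write
$$
\mathcal A(E)=\Bigl\{\sigma\in S_N:H_N(\sigma)\ge\max_{S_N}H_N-E\Bigr\},\qquad
\mathcal L(\eta)=\bigl\{\sigma\in S_N:H_N(\sigma)>N(\ME-\eta)\bigr\}.
$$
An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\subsection{The height of the barriers}

Our main result bounds, from both sides, the depth at which macroscopic components first appear.

\begin{theorem}\label{main}
Assume \eqref{frsb} and let $a,\varepsilon>0$. With high probability, the following hold.
\begin{itemize}
\item[$(i)$] Any two points in the same connected component of $\mathcal A(N^{2/9-a})$ have overlap at least $1-\varepsilon$.
\item[$(ii)$] The set $\mathcal A(N^{1/3+a})$ contains a path between two antipodal points.
\end{itemize}
\end{theorem}

As in \cite{AC}, define the barrier between $\sigma$ and $\sigma'$ by
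$$
B_N(\sigma,\sigma')=\inf_{\tau}\max_{0\le t\le1}\max\bigl(|H_N(\sigma)-H_N(\tau(t))|,\,|H_N(\sigma')-H_N(\tau(t))|\bigr),
$$
where $\tau$ runs over continuous paths in $S_N$ from $\sigma$ to $\sigma'$. The prediction in \cite{AC} is that $B_N/N^c\to0$ for all $c>0$ when $\sigma,\sigma'$ are local maxima close to the maximum energy.

\begin{corollary}\label{barrier}
Assume \eqref{frsb} and let $a,\varepsilon>0$. With high probability, the following hold.
\begin{itemize}
\item[$(i)$] $B_N(\sigma,\sigma')\ge N^{2/9-a}$ for every $\sigma\in\mathcal A(N^{2/9-a})$ and every $\sigma'$ with $R(\sigma,\sigma')<1-\varepsilon$. In particular, this applies to a global maximizer and its antipode.
\item[$(ii)$] There is a local maximum $\sigma\in\mathcal A(N^{1/3+a})$ with $B_N(\sigma,-\sigma)\le N^{1/3+a}$.
\end{itemize}
\end{corollary}

Thus the prediction fails for every pair of distant peaks within $N^{2/9-a}$ of the summit.

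\subsection{Ultrametricity and the length of the paths}

Two estimates lie behind Theorem \ref{main}. The first says that violating ultrametricity by $\delta$ costs an energy of order at least $N\delta^3$, down to polynomially small $\delta$.

\begin{theorem}\label{ultra}
Assume \eqref{frsb}. There is $K>0$ such that with high probability, all $\sigma^1,\sigma^2,\sigma^3\in S_N$ with $\min(R_{1,2},R_{1,3})\ge1/4$ satisfy
$$
\sum_{i=1}^3H_N(\sigma^i)\le3N\ME-\frac NK\bigl(\min(R_{1,2},R_{1,3})-R_{2,3}\bigr)_+^3+KN^{1/4}\log N.
$$
\end{theorem}

The second provides the path. It also bounds $\max H_N$ from below, which is what allows us to apply Theorem \ref{ultra} to $\mathcal A(E)$.

\begin{theorem}\label{path}
Assume \eqref{frsb} and let $a>0$. With high probability, $\mathcal L(N^{-2/3+a})$ contains a rectifiable path between two antipodal points.
\end{theorem}

A path in a nearly ultrametric set has to be very long.

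\begin{corollary}\label{length}
Assume \eqref{frsb}. There is $K>0$ such that with high probability, for all $\eta\ge N^{-2/3}$ and $\varepsilon\in(0,1/2]$, every path in $\mathcal L(\eta)$ whose endpoints have overlap less than $1-\varepsilon$ has length at least
$\frac14\sqrt{\varepsilon N}\exp(\varepsilon\eta^{-1/3}/K)$.
\end{corollary}

\begin{remark}\rm
The two exponents in Theorem \ref{main} do not match, and we do not show that the path of Theorem \ref{path} can be started at a global maximizer. We expect $1/3$ to be the correct exponent, for the following heuristic reason. A path of length $e^k\sqrt N$ should violate ultrametricity by about $1/k$ on each of $k$ scales, at a total cost $N/k^2$. It also needs a depth of order $k$ to find enough peaks to visit. These balance at $k=N^{1/3}$. Our proof charges the path for only one scale.
\end{remark}

\subsection{Ideas of the proof}

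We first compare with earlier work. For $\xi(s)=s^2$, which is replica symmetric, the barrier between the two maximizers is given by the top eigenvalue gap of a GOE matrix and has order $N^{1/3}$. The same exponent was proposed for the Ising Sherrington--Kirkpatrick (SK) model in \cite{RM} and is supported by simulations \cite{BJ}. The rigorous barriers of \cite{AC,BAJ} have order $N$ and come from a range of forbidden overlaps, which does not exist under \eqref{frsb}. The closest result that we know is the recent preprint \cite{OAI} on the Ising SK model at low temperature. It shows that Glauber dynamics started from a typical equilibrium configuration has not mixed by time $\exp(N^{1/10000})$. Ultrametricity of typical Gibbs samples, under the Ghirlanda--Guerra identities, is Panchenko's theorem \cite{Pa}. Ultrametric trees of near maxima are constructed in \cite{HS}, and the cost of violating ultrametricity was studied by the replica method in \cite{FPV}. For our purpose the inequality must hold for all near maxima at once, with a rate.

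Theorem \ref{ultra} starts from Guerra's bound \cite{G} for several coupled replicas, in the form developed by Panchenko and Talagrand \cite{PT}; see also \cite{Ko,AZ}. We do not guess parameters for this bound. Instead we study its minimizer, and show that FRSB is inherited by the coupled system for every positive definite overlap constraint: the minimizer has no jumps, except for two small ones at its ends. Along a continuous minimizer, the energy lost through the constraint is a sum of squares. It can be small only if two replicas stop gaining overlap once they have separated.

Theorem \ref{path} builds on Subag's algorithm \cite{Su}, which reaches the energy $N\ME-o(N)$ by orthogonal steps from the origin. We take $N^{1/3}$ steps, use the gradient as well as the Hessian, and start from a whole half circle. Each step may stretch this curve by a power of $N$, so we need an energy estimate that fails with stretched exponentially small probability. We obtain it by comparing the Hessians with a Dyson Brownian motion from which eigenvalues are deleted.

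Finally, $\mathcal A(E)$ is covered by $e^{O(E)}$ small caps. If it is ultrametric up to an error $\delta$, then a chain of such caps can lower the overlap by only $O(E\delta)$. Theorems \ref{ultra} and \ref{path} give $\delta=N^{-2/9+o(1)}$.

\medskip
Below, $N$ is large and $C,c>0$ are constants that depend only on $\xi$. We write $h(x)=H_N(\sqrt Nx)/N$ for $|x|\le1$. Let $\Omega$ be the event that the derivatives of $h$ of order at most four have operator norm at most $C$ on the unit ball. For a suitable $C$, we have $\p(\Omega)\ge1-e^{-cN}$ by \cite[Proposition 2.12]{HS}.

\section{RSB bound for the maximum coupled energy}

In this section all matrices are symmetric and $3\times3$. We write $\la A,B\ra=\tr AB$, denote the entrywise product by $A\circ B$, and apply $\xi'$ and $\xi''$ entrywise. Fix $Q\succ0$ with unit diagonal and set
$$
X_N(Q)=\max\Bigl\{\sum_{i=1}^3H_N(\sigma^i):(R_{i,j})_{i,j\le3}=Q\Bigr\}.
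$$
Our goal is the following bound. Its constants do not depend on $Q$.

\begin{proposition}\label{cont}
Let $0<\lambda\le1/2$. There exist a nondecreasing Lipschitz path $0\preceq\Phi(t)\preceq Q$ and matrices $M(t)\succ0$, for $t\in[t_0,t_1]$, such that
\begin{equation}\label{ode}
\tr\Phi(t_0)\le C\lambda,\qquad\tr(Q-\Phi(t_1))\le C\lambda^3,\qquad M\dot\Phi M=\xi''(\Phi)\circ\dot\Phi\quad\text{a.e.},
\end{equation}
and, with $D:=\sum_i\kappa(\Phi_{ii})\dot\Phi_{ii}-\la M,\dot\Phi\ra$,
\begin{equation}\label{value}
\frac1{\lambda N}\log\e e^{\lambda X_N(Q)}\le3\ME-\int_{t_0}^{t_1}D\,dt+C\lambda^3.
\end{equation}
\end{proposition}

\subsection{The bound at finite $N$}

Let $\theta(A)=\sum_{i,j}(A_{ij}\xi'(A_{ij})-\xi(A_{ij}))$. Suppose that $0\preceq A\preceq B\preceq Q$. Integrating along the segment from $A$ to $B$ and using the Schur product theorem, we get
\begin{equation}\label{schur}
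\xi'(B)-\xi'(A)\succeq2c_2(B-A),\qquad
\la A,\xi'(B)-\xi'(A)\ra\le\theta(B)-\theta(A)\le\la Q,\xi'(B)-\xi'(A)\ra.
\end{equation}
Put $\beta=\lambda^{-3}$. Let $\mathcal U$ be the set of pairs $(M_0,\Psi)$, where $M_0\succ0$ and $\Psi$ is a right-continuous nondecreasing path of positive semidefinite matrices on $[\lambda,\beta]$ with $\Psi(\beta)=Q$. With the conventions $\Psi(\lambda-)=0$ and $M(\lambda-)=M_0$, define
\begin{align}
M(\gamma)&=M_0+\int_{[\lambda,\gamma]}u\,d\xi'(\Psi(u)),\notag\\
2\mathcal P(M_0,\Psi)&=\la M(\beta),Q\ra+\int_{[\lambda,\beta]}\frac{d\log\det M(\gamma)}{\gamma}-\int_{[\lambda,\beta]}\gamma\,d\theta(\Psi(\gamma)).\label{P1}
\end{align}
Write $\Lambda=M(\beta)$. Integration by parts gives
\begin{align}
M(\gamma)&=\Lambda-\beta\xi'(Q)+\gamma\xi'(\Psi(\gamma))+\int_\gamma^\beta\xi'(\Psi(u))\,du,\label{M}\\
2\mathcal P&=\la\Lambda,Q\ra+\frac{\log\det\Lambda}\beta-\frac{\log\det M_0}\lambda-\beta\theta(Q)+\int_\lambda^\beta\Bigl(\frac{\log\det M(\gamma)}{\gamma^2}+\theta(\Psi(\gamma))\Bigr)d\gamma.\label{P2}
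\end{align}
Formula \eqref{M} also holds at $\gamma=\lambda-$, where it expresses $M_0$ in terms of $(\Lambda,\Psi)$.

The next lemma is a zero temperature version of the bound in \cite{PT}. We include the proof because we need an exponential moment and no error term.

\begin{lemma}\label{guerra}
For all $(M_0,\Psi)\in\mathcal U$ and $N\ge3$, we have $\log\e e^{\lambda X_N(Q)}\le\lambda N\mathcal P(M_0,\Psi)$.
\end{lemma}

\begin{proof}
By \eqref{P2} and dominated convergence, we may assume that $\Psi$ is a step function that jumps only at $\lambda=\gamma_0<\cdots<\gamma_k=\beta$. Let $\Psi_l=\Psi(\gamma_l)$, $\Psi_{-1}=0$ and $\Theta_l=\xi'(\Psi_l)-\xi'(\Psi_{l-1})$. Let $z_0,\ldots,z_k$ be independent $3\times N$ matrices, where $z_l$ has i.i.d.\ $N(0,\Theta_l)$ columns. Fix $\gamma_{k+1}>\beta$ and a finite set $\Sigma$ of triples with overlap matrix $Q$, viewed as $3\times N$ matrices. For $t\in[0,1]$, set
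$$
F_{k+1}=\frac1{\gamma_{k+1}}\log\sum_{\sigma\in\Sigma}\exp\gamma_{k+1}\Bigl(\sqrt t\sum_iH_N(\sigma^i)+\sqrt{1-t}\sum_l\tr z_l\sigma^T\Bigr),\qquad
F_l=\frac1{\gamma_l}\log\e_le^{\gamma_lF_{l+1}}.
$$
Here $\e_l$ integrates $z_l$, and $\e_0$ integrates both $z_0$ and $H_N$. Gaussian integration by parts, as in \cite{G}, gives
$$
\frac2N\frac{dF_0}{dt}=-\gamma_{k+1}\theta(Q)-\sum_{l=0}^k(\gamma_{l+1}-\gamma_l)\int\Bigl(\sum_{i,j}\xi(R_{ij})-\sum_{i,j}R_{ij}\xi'(\Psi_l)_{ij}\Bigr)\nu_l(dR),
$$
where $\nu_l$ is a probability measure, namely the tilted law of the overlaps between two triples that share $H_N,z_0,\ldots,z_l$. Since $\xi$ is convex, the integrand is at least $-\theta(\Psi_l)$. Hence
$$\frac{dF_0}{dt}\le-\frac N2\sum_{l=0}^k\gamma_l\bigl(\theta(\Psi_l)-\theta(\Psi_{l-1})\bigr).$$
At $t=0$ we use $2\tr z\sigma^T\le N\la\Lambda,Q\ra+\tr z^T\Lambda^{-1}z$ with $z=\sum_lz_l$. We then apply, for each column and each $l$, the identity
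$$
\frac2\gamma\log\e\exp\frac\gamma2(y+w)^TM^{-1}(y+w)=y^T(M-\gamma\Theta)^{-1}y+\frac1\gamma\log\frac{\det M}{\det(M-\gamma\Theta)},
$$
valid for $w\sim N(0,\Theta)$ and $M\succ\gamma\Theta$. Altogether, at $t=1$ we have $F_0\le N\mathcal P+\gamma_{k+1}^{-1}\log|\Sigma|$. Let $\gamma_{k+1}\to\infty$, and then let $\Sigma$ increase to a dense set.
\end{proof}

\subsection{The minimizer}

Write $L(\gamma)=M(\gamma)^{-1}$ and $L_0=M_0^{-1}$. The first order conditions below are of the kind found in \cite{AZ}.

\begin{lemma}\label{first}
The functional $\mathcal P$ has a minimizer in $\mathcal U$, and every minimizer satisfies $dL=-\gamma\,d\Psi$ on $[\lambda,\beta]$.
\end{lemma}

\begin{proof}
By \eqref{schur} and \eqref{P1}, we have $2\mathcal P\ge\la M_0,Q\ra+\beta^{-1}\log(\det\Lambda/\det M_0)$ and $\Lambda\succeq M_0+2c_2\lambda Q$. Along a minimizing sequence, $M_0$ therefore stays in a compact set of positive definite matrices. Helly's theorem and \eqref{P2} give a minimizer. For a minimizer, consider the nondecreasing path
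\begin{equation}\label{Pi}
\Pi(\gamma):=-\int_{[\lambda,\gamma]}\frac{dL(u)}u=\frac{L_0}\lambda-\frac{L(\gamma)}\gamma-\int_\lambda^\gamma\frac{L(u)}{u^2}du.
\end{equation}
Regard $\mathcal P$ as a function of $(\Lambda,\Psi)$ through \eqref{M} and \eqref{P2}. The gradient of $2\mathcal P$ in $\Lambda$ is $Q-\Pi(\beta)$. So $\Pi(\beta)=Q$, and $\Psi+s(\Pi-\Psi)$ is admissible for small $s>0$. The derivative of $2\mathcal P$ in $s$ at zero is
$$
-\int_\lambda^\beta\la\xi''(\Psi)\circ(\Psi-\Pi),\Psi-\Pi\ra\,d\gamma.
$$
It must be nonnegative, while $\xi''\ge2c_2$. By right-continuity, $\Psi=\Pi$.
\end{proof}

Fix a minimizer and suppose that $\Psi$ jumps at $\gamma\in[\lambda,\beta]$. Denote left and right values by $-$ and $+$, and set $P=\Psi_+-\Psi_-$ and $\Theta=\xi'(\Psi_+)-\xi'(\Psi_-)$. Then
$$
M_+-M_-=\gamma\Theta,\qquad L_--L_+=\gamma P,\qquad\text{and so}\qquad\Theta=M_-PM_+.
$$
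Write $P=\sum_lv_lv_l^T$ with nonzero vectors $v_l$ that are orthogonal with respect to $M_+$, and set $m_l^\pm=v_l^TM_\pm v_l$. The second identity gives $M_+v_l=(1+\gamma m_l^+)M_-v_l$. Hence the $v_l$ are also orthogonal with respect to $M_-$. With $\mu_l=(m_l^-m_l^+)^{1/2}$, we obtain
\begin{equation}\label{jump}
m_l^+-m_l^-=\gamma\mu_l^2,\qquad m_l^-\le\frac1\gamma,\qquad m_l^+\le\mu_l+\gamma\mu_l^2,\qquad\sum_l\mu_l^2=\la P,\Theta\ra\le C(\tr P)^2.
\end{equation}

\begin{lemma}\label{second}
Let $X=\sum_lx_lv_lv_l^T$ with $x_l\in\mathbb R$. The inequality
$$
\la X,\xi''(\Psi_\pm)\circ X\ra\le\sum_l(m_l^\pm x_l)^2
$$
holds with the sign $+$ if $\gamma<\beta$, and with the sign $-$ if $\gamma>\lambda$.
\end{lemma}

\begin{proof}
The coefficient of $x_lx_{l'}$ on the left is $(v_l\circ v_{l'})^T\xi''(\Psi_\pm)(v_l\circ v_{l'})\ge0$. So we may assume that all $x_l\ge0$. Suppose that $\gamma<\beta$. For small $s>0$ we have $\Psi_-\preceq\Psi_+-sX\preceq\Psi_+$. Replace $\Psi$ by $\Psi_+-sX$ on $[\gamma,\gamma+\delta)$ and keep $\Lambda$ fixed. Divide the change in \eqref{P2} by $\delta$ and let $\delta\downarrow0$. With $Y=\xi'(\Psi_+-sX)-\xi'(\Psi_+)$, formulas \eqref{M}, \eqref{Pi} and $\Pi=\Psi$ give
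$$
0\le\frac{\log\det(M_++\gamma Y)-\log\det M_+}{\gamma^2}+\theta(\Psi_+-sX)-\theta(\Psi_+)-\Bigl\la Y,\Psi_++\frac{L_+}\gamma\Bigr\ra.
$$
Let $Z=\xi''(\Psi_+)\circ X$. The right side equals $\frac{s^2}2\bigl(\la X,Z\ra-\tr[(L_+Z)^2]\bigr)+o(s^2)$. By the Cauchy--Schwarz inequality,
$$
\la X,Z\ra^2\le\tr[(M_+X)^2]\,\tr[(L_+Z)^2]\le\tr[(M_+X)^2]\,\la X,Z\ra.
$$
Since $\tr[(M_+X)^2]=\sum_l(m_l^+x_l)^2$, the claim follows. If $\gamma>\lambda$, argue in the same way with $\Psi_-+sX$ on $[\gamma-\delta,\gamma)$.
\end{proof}

The concavity in \eqref{frsb} enters through the next lemma. Its proof uses the classical representation of a geometric mean by parallel sums.

\begin{lemma}\label{nojump}
The minimizer $\Psi$ has no jump in $(\lambda,\beta)$.
\end{lemma}

\begin{proof}
Suppose that it has one. Let $A=\xi''(\Psi_-)$ and $B=\xi''(\Psi_+)$. For $t>0$ and $X$ as in Lemma \ref{second},
$$
\frac{A_{ij}B_{ij}}{A_{ij}+t^2B_{ij}}P_{ij}^2\le B_{ij}X_{ij}^2+\frac{A_{ij}}{t^2}(P-X)_{ij}^2.
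$$
Sum over $i,j$, apply Lemma \ref{second} to $X$ and to $P-X$, and minimize over each $x_l$. This yields
$$
\sum_{i,j}\frac{A_{ij}B_{ij}}{A_{ij}+t^2B_{ij}}P_{ij}^2\le\sum_l\frac{(m_l^-m_l^+)^2}{(m_l^-)^2+t^2(m_l^+)^2}.
$$
Integrating over $t\in(0,\infty)$, we get
\begin{equation}\label{gm}
\sum_{i,j}\sqrt{A_{ij}B_{ij}}\,P_{ij}^2\le\sum_lm_l^-m_l^+=\sum_{i,j}P_{ij}\Theta_{ij}.
\end{equation}
On the other hand, $1/\kappa$ is even, analytic and nonconstant, so \eqref{frsb} makes it strictly concave on $[-1,1]$. Thus for $u\ne v$ in $[-1,1]$,
$$
\frac{\xi'(v)-\xi'(u)}{v-u}<\int_0^1\Bigl(\frac{1-s}{\kappa(u)}+\frac s{\kappa(v)}\Bigr)^{-2}ds=\kappa(u)\kappa(v).
$$
Hence $P_{ij}\Theta_{ij}<\sqrt{A_{ij}B_{ij}}\,P_{ij}^2$ whenever $P_{ij}\ne0$. This contradicts \eqref{gm}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{cont}]
By Lemma \ref{nojump}, $\Psi$ is continuous on $[\lambda,\beta)$. Parametrize it by its trace. This gives a Lipschitz path $\Phi$ from $\Phi(t_0)=\Psi(\lambda)$ to $\Phi(t_1)=\Psi(\beta-)$. In this parametrization, $\dot M=\gamma\,\xi''(\Phi)\circ\dot\Phi$ and $\dot L=-\gamma\dot\Phi$ almost everywhere. Since $\dot M=-M\dot LM$, the equation in \eqref{ode} follows.

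Write $\la M(\beta),Q\ra=\int d\la M,\Psi\ra$ in \eqref{P1}. On the continuous part, both $d\la M,\Phi\ra-\gamma\,d\theta(\Phi)$ and $\gamma^{-1}d\log\det M$ are equal to $\la M,d\Phi\ra$. By \eqref{schur}, a jump contributes to $2\mathcal P$ at most
$$\la M_+,P\ra+\gamma^{-1}\log\det(I+\gamma M_+P)\le2\la M_+,P\ra=2\sum_lm_l^+.$$

Consider a jump at $\beta$. Lemma \ref{second} with $X=P$ and \eqref{jump} give $2c_2\la P,P\ra\le3\beta^{-2}$. So $\tr P\le C\lambda^3$ and, by \eqref{jump} again, $\sum_lm_l^+\le C\lambda^3$.

Consider a jump at $\lambda$, where $\Psi_-=0$ and $\Theta=\xi'(P)$. Lemma \ref{second} and \eqref{jump} give
$$
8c_4\sum_{i,j}P_{ij}^4\le\la P,\xi''(P)\circ P\ra-\la P,\Theta\ra\le\sum_lm_l^+(m_l^+-m_l^-)\le C\lambda(\tr P)^3.
$$
So $\tr P\le C\lambda$. Moreover $\tr\Theta=\sum_l(m_l^+/m_l^-)|M_-v_l|^2\ge\sum_l\mu_l^2/|v_l|^2$, and therefore
$$
\sum_lm_l^+\le\sum_l\mu_l+C\lambda^3\le(\tr P\,\tr\Theta)^{1/2}+C\lambda^3\le\kappa(0)\tr P+C\lambda^3.
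$$
We have shown that $\mathcal P\le\kappa(0)\tr\Phi(t_0)+\int\la M,\dot\Phi\ra\,dt+C\lambda^3$. Since $\kappa\ge\kappa(0)$, we also have $\kappa(0)\tr\Phi(t_0)+\sum_i\int\kappa(\Phi_{ii})\dot\Phi_{ii}\,dt\le3\ME$. Lemma \ref{guerra} now gives \eqref{value}.
\end{proof}

\section{Control of the maximum coupled energy}

In this section we bound $\int D$ from below and deduce Theorem \ref{ultra}. Let
$$\delta(Q)=\bigl(\min(Q_{12},Q_{13})-Q_{23}\bigr)_+.$$

\begin{lemma}\label{cubic}
In Proposition \ref{cont} we have $D\ge0$ a.e. If $Q_{12},Q_{13}\ge1/5$, then $\delta(Q)^3\le C(\int D\,dt+\lambda^3)$.
\end{lemma}

\begin{proof}
{\bf Step 1:} We write $D$ as a sum of squares. Let $\kappa_i=\kappa(\Phi_{ii})$, $y_i=\dot\Phi^{1/2}e_i$ and $z_i=\dot\Phi^{1/2}Me_i/\kappa_i$. By \eqref{ode},
$$
y_i\cdot y_j=\dot\Phi_{ij},\qquad z_i\cdot z_j=(1-G_{ij})\dot\Phi_{ij},\qquad\text{where }G_{ij}:=1-\frac{\xi''(\Phi_{ij})}{\kappa_i\kappa_j}.
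$$
In particular $|y_i|=|z_i|$. As $\la M,\dot\Phi\ra=\sum_i\kappa_i\,y_i\cdot z_i$, it follows that $D=\frac12\sum_i\kappa_i|y_i-z_i|^2$.

Let $d_{ij}=\Phi_{ii}+\Phi_{jj}-2\Phi_{ij}$. This function is nondecreasing, since $\dot d_{ij}=|y_i-y_j|^2$. The identity $2G_{ij}\dot\Phi_{ij}=|z_i-z_j|^2-|y_i-y_j|^2$ gives
\begin{equation}\label{G}
|G_{ij}\dot\Phi_{ij}|\le C\bigl(D+(D\dot d_{ij})^{1/2}\bigr).
\end{equation}

{\bf Step 2:} We show that $\Phi_{ij}$ freezes once $d_{ij}$ has grown. First, $G_{ij}\ge cd_{ij}$ whenever $\Phi_{ij}\ge1/8$. To see this, let $x=\Phi_{ii}$ and $y=\Phi_{jj}$, so that $1/8\le\Phi_{ij}\le\sqrt{xy}$. Lagrange's identity for the power series $\xi''$ and the bound $\xi'''(s)\ge24c_4s$ give
$$
\xi''(x)\xi''(y)-\xi''(\sqrt{xy})^2\ge24c_2c_4(x-y)^2,\qquad\xi''(\sqrt{xy})-\xi''(\Phi_{ij})\ge3c_4(\sqrt{xy}-\Phi_{ij}).
$$
Since $d_{ij}=(\sqrt x-\sqrt y)^2+2(\sqrt{xy}-\Phi_{ij})$, the claim follows.

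Define $\omega$ by $\omega^3=\int D\,dt+\lambda^3$. We must prove that $\delta(Q)\le C\omega$, so we may assume that $\omega$ is small. Let $u_{ij}=\max(\Phi_{ij},1/8)$. By \eqref{G} and the Cauchy--Schwarz inequality,
\begin{equation}\label{freeze}
d_{ij}|\dot u_{ij}|\le C\bigl(D+(D\dot d_{ij})^{1/2}\bigr),\qquad
\int_s^{t_1}|\dot u_{ij}|\,dt\le C\frac{\omega^3}{d_{ij}(s)}+C\Bigl(\frac{\omega^3}{d_{ij}(s)}\Bigr)^{1/2}.
\end{equation}
Let $\tau_{ij}$ be the first time at which $d_{ij}\ge\omega$, or $t_1$ if there is none. Since $d_{ij}(t_0)\le C\lambda\le C\omega$, we have $d_{ij}\le C\omega$ on $[t_0,\tau_{ij}]$. By \eqref{freeze}, $u_{ij}$ varies by at most $C\omega$ on $[\tau_{ij},t_1]$. By symmetry we may assume that $\tau:=\tau_{12}\le\tau_{13}$. Then
\begin{equation}\label{attau}
\Phi_{12}(\tau)\ge Q_{12}-C\omega,\qquad d_{23}(\tau)\le2d_{12}(\tau)+2d_{13}(\tau)\le C\omega.
\end{equation}

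{\bf Step 3:} We claim that $w:=\Phi_{11}-\Phi_{33}$ satisfies $|w(\tau)|\le C\omega$. Write $d=d_{13}$ and note that $|w|\le2\sqrt d$. By \eqref{freeze} and $Q_{13}\ge1/5$, there is a constant $C_0\ge1$ such that $\Phi_{13}>1/8$ whenever $d\ge C_0\omega^3$. In particular $d(t_0)<C_0\omega^3$.

If $d(\tau)\le C_0\omega^3$, the claim is immediate. Otherwise choose $s<\tau$ with $d(s)=C_0\omega^3$. We have $\dot w=(y_1-y_3)\cdot(y_1+y_3)$ and $|y_1+y_3|^2=\dot d+4\dot\Phi_{13}$. So on $[s,\tau]$, by \eqref{freeze},
$$
|\dot w|\le\dot d+2(\dot d\,|\dot\Phi_{13}|)^{1/2}\le\dot d+CD^{1/2}(\dot d/d)^{1/2}+CD^{1/4}(\dot d/d^{2/3})^{3/4}.
$$
By H\"older's inequality, the integral of the right side over $[s,\tau]$ is at most
$$C\omega+C\bigl(\omega^3\log(1/\omega)\bigr)^{1/2}+C\omega^{3/4}\omega^{1/4}\le C\omega.$$
Since $|w(s)|\le C\omega^{3/2}$, the claim follows.

{\bf Step 4:} We have $2(\Phi_{23}-\Phi_{12})=d_{12}-d_{23}-w$. By \eqref{attau} and Step 3, $\Phi_{23}(\tau)\ge Q_{12}-C\omega$. Since $\dot\Phi_{23}\ge-\dot d_{23}/4$, a bound of the same form holds at time $\max(\tau,\tau_{23})$. After that time, $u_{23}$ varies by at most $C\omega$. As $Q_{12}-C\omega>1/8$, we conclude that $Q_{23}\ge Q_{12}-C\omega$.
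\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ultra}]
Take $\lambda=N^{-1/4}$. Choose a set of at most $N^{13}$ positive definite correlation matrices that contains a point within $N^{-4}$ of every $3\times3$ correlation matrix. By Proposition \ref{cont}, Lemma \ref{cubic} and Markov's inequality, with high probability every $Q$ in this set with $Q_{12},Q_{13}\ge1/5$ satisfies
$$
X_N(Q)\le3N\ME-cN\delta(Q)^3+CN\lambda^3+14\lambda^{-1}\log N.
$$
A triple with overlap matrix $Q'$ consists of the columns of $\sqrt N\,O(Q')^{1/2}$ for some $N\times3$ isometry $O$. Replacing $Q'$ by the nearest $Q$ in our set moves each point by at most $CN^{-3/2}$. On $\Omega$, this changes the energies by $o(1)$. It also changes $N\delta^3$ by $o(1)$.
\end{proof}

\section{Construction of the path}

In this section we prove Theorem \ref{path}. We may assume that $a<1/2$. Set
$$
k=\lceil N^{1/3}\rceil,\qquad\tau=\frac1k,\qquad q_j=j\tau,\qquad t_j=\xi''(q_j),\qquad r=\lceil N^{a/4}\rceil,\qquad s_0=\Bigl(\frac rN\Bigr)^{2/3},
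$$
and $\alpha_j=\xi'(q_j)-\xi'(q_{j-1})-\tau t_{j-1}$. Since $c_4>0$,
\begin{equation}\label{grid}
c\tau^3\le\alpha_j\le C\tau^2,\qquad c\tau^2j(j-i)\le t_j-t_i\le C\tau(j-i)\quad\text{for }i\le j.
\end{equation}
The eigenvalues of a symmetric matrix $W$ are $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$. In any dimension, a GOE matrix \emph{of variance $t$} has off-diagonal entries of variance $t/N$ and diagonal entries of variance $2t/N$. Matrix Brownian motion is normalized in the same way.

\subsection{The steps}

Let $\widehat W$ be obtained from $W$ by lowering its two largest eigenvalues to $\lambda_3(W)$. This flattening will make the steps stable. Define
\begin{equation}\label{Gamma}
\Gamma(g,W):=\max_{|v|^2=\tau}\Bigl(g\cdot v+\frac12v^T\widehat Wv\Bigr)=\frac\tau2\lambda_3(W)+\max_{|v|^2\le\tau}\Bigl(g\cdot v-\frac12v^T(\lambda_3(W)-\widehat W)v\Bigr).
\end{equation}
The equality holds because one can move along the kernel of $\lambda_3(W)-\widehat W$ until reaching the sphere without decreasing $g\cdot v$. As a function of $g$, $\Gamma$ is convex, even and $\sqrt\tau$-Lipschitz.

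Let $W_0=\nabla^2h(0)$, a GOE matrix of variance $t_0$, and let $u_1,u_2$ be its leading unit eigenvectors. For $\phi\in[0,\pi]$ we define points $x_j=x_j(\phi)$ by $x_0=0$ and $x_{j+1}=x_j+v_j$. The first step is
$$v_0=\sqrt\tau\,(u_1\cos\phi+u_2\sin\phi).$$
Let $P_j$ be the projection onto $V_j=\{x_1,\ldots,x_j\}^\perp$. Let $g_j=P_j\nabla h(x_j)$, and let $W_j$ be the compression of $\nabla^2h(x_j)$ to $V_j$. For $1\le j<k$, let $v_j\in V_j$ attain the first maximum in \eqref{Gamma} for $(g_j,W_j)$. Then $|x_j|^2=q_j$, so $x_k$ is a unit vector.

\begin{lemma}\label{markov}
Fix $\phi$, and let $\mathcal F_j$ be generated by $(h(x_i),g_i,W_i)_{i\le j}$. Then
\begin{align*}
h(x_{j+1})&=h(x_j)+g_j\cdot v_j+\tfrac12v_j^TW_jv_j+\zeta_{j+1},\\
g_{j+1}&=P_{j+1}(g_j+W_jv_j)+\tilde g_{j+1},\qquad W_{j+1}=P_{j+1}W_jP_{j+1}+\widetilde W_{j+1}.
\end{align*}
Given $\mathcal F_j$, the variables $\zeta_{j+1},\tilde g_{j+1},\widetilde W_{j+1}$ are independent centered Gaussians. The first has variance at most $C\tau^3/N$, the second has covariance $\alpha_{j+1}P_{j+1}/N$, and the third is a GOE matrix on $V_{j+1}$ of variance $t_{j+1}-t_j$.
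\end{lemma}

\begin{proof}
Let $\xi_j(s)=\xi(q_j+s)-\xi(q_j)-\xi'(q_j)s-t_js^2/2$. We show by induction that, given $\mathcal F_j$, the remainder
$$h_j(y)=h(x_j+y)-h(x_j)-g_j\cdot y-\tfrac12y^TW_jy,\qquad y\in V_j,$$
is a centered Gaussian field with covariance $\xi_j(y\cdot y')/N$. This is clear for $j=0$. Assume it for $j$. Since $v_j$ is $\mathcal F_j$-measurable, the field $y\mapsto h_j(v_j+y)$ on $V_{j+1}$ has conditional covariance $\xi_j(\tau+y\cdot y')/N$. Its homogeneous components are therefore independent, with covariances given by the Taylor expansion of $\xi_j$ at $\tau$. Those of degrees $0$, $1$ and $2$ are $\zeta_{j+1}$, $\tilde g_{j+1}\cdot y$ and $\frac12y^T\widetilde W_{j+1}y$. The others sum to $h_{j+1}$.
\end{proof}

\subsection{The edge of the Hessians}

Let $\rho_t$ be the semicircle law on $[-2\sqrt t,2\sqrt t]$, and define $\gamma_l(t)$ in this interval by $\rho_t([\gamma_l(t),\infty))=l/N$. We use the rigidity theorem of Erd\H os, Yau and Yin \cite[Theorem 2.2]{EYY}: for any $a',A>0$, an $N\times N$ GOE matrix of variance one satisfies
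$$|\lambda_l-\gamma_l(1)|\le N^{-2/3+a'}\min(l,N+1-l)^{-1/3}\quad\text{for all }l$$
with probability at least $1-N^{-A}$ when $N$ is large. Apply it on a time grid of mesh $N^{-10}$, and use Weyl's inequality between grid points. We find that with high probability, an $N\times N$ matrix Brownian motion started from zero satisfies, for all $t\in[t_0,t_k]$ and all $l$ for which the terms are defined,
\begin{gather}
\lambda_1<2\sqrt t+s_0,\qquad\lambda_{l+r}<\gamma_l(t),\label{up}\\
\lambda_l\ge\gamma_{l+r}(t).\label{down}
\end{gather}
Let $\Omega_0$ be the event that $W_0$ satisfies \eqref{up} and \eqref{down} at $t=t_0$. Set $\bar\Gamma_j(W)=\e\Gamma(g,W)$, where $g\sim N(0,\alpha_jI/N)$ and $W$ is fixed.

\begin{proposition}\label{edge}
Fix $\phi$ and $1\le J<k$. On $\Omega_0$, with conditional probability at least $1-e^{-cJr}$ given $W_0$,
$$
\sum_{J/2<j\le J}\Bigl(\int_{q_j}^{q_{j+1}}\kappa(s)\,ds-\bar\Gamma_j(W_j)\Bigr)\le Cr^2N^{-2/3}\log N.
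$$
\end{proposition}

Rigidity fails far more often than $e^{-cJr}$ when $J$ is large. We therefore allow it to fail, repair the spectrum each time, and count the repairs.

\begin{proof}
{\bf Step 1:} We define a comparison process $U_t$, for $t\in[t_0,t_k]$. It starts from $W_0$ and evolves as a matrix Brownian motion, except for two kinds of deletions. Just after each time $t_j$, we delete its largest eigenvalue, that is, we restrict it to the span of the other eigenvectors. In addition, whenever an inequality in \eqref{up} becomes an equality, we delete its $2r$ largest eigenvalues (or all that remain). We call this a \emph{repair}.

The process can be coupled with $(W_j)$ so that
\begin{equation}\label{dom}
\lambda_l(U_{t_j})\le\lambda_l(W_j)\quad\text{for all $j$ and all }l\le\dim U_{t_j}.
\end{equation}
Indeed, suppose that \eqref{dom} holds for $j$. By interlacing, it persists when $U$ loses its largest eigenvalue and $W_j$ is compressed to $V_{j+1}$. After a rotation, $U$ is then bounded, as a quadratic form, by the compression of $W_j$ to a subspace of $V_{j+1}$. Realize $\widetilde W_{j+1}$ as the increment of a matrix Brownian motion over $[t_j,t_{j+1}]$, and drive $U$ by the compression of this motion. The bound is preserved by the motion and by repairs. This gives \eqref{dom} for $j+1$.

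By construction, for every $t$ and every nonnegative nondecreasing $f$,
\begin{equation}\label{trace}
\frac1N\tr f(U_t)\le\frac rNf(2\sqrt t+s_0)+\int f\,d\rho_t.
\end{equation}

{\bf Step 2:} We count the repairs. After a repair at time $T$, we have $\lambda_l(U)\le\gamma_{l+r}(T)$ for all $l$. Take a fresh $N\times N$ matrix Brownian motion $B$. If $B_T$ satisfies \eqref{down}, then $\lambda_l(U)\le\lambda_l(B_T)$ for all $l$. The eigenvalues of $U$ form a Markov process, and as in Step 1 we can realize its future so that $\lambda_l(U_t)\le\lambda_l(B_t)$ for all $t>T$. If $B$ satisfies \eqref{up} on $[T,t_k]$, no further repair occurs. So the conditional probability of another repair is at most $1/2$. The probability of more than $Jr$ repairs is therefore at most $2^{-Jr}$.

{\bf Step 3:} We follow the resolvent along characteristics, a standard method for Dyson Brownian motion (see, e.g., \cite{AH}). Fix $j\ge1$ and a number $b\in\{2^{-1},2^{-2},\ldots\}$ with $b^2\ge K_0s_0$, where $K_0$ is a large constant. For $t\le t_j$, set
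$$
\mu=\sqrt{(1-b)/t_j},\qquad z_t=\mu t+\frac1\mu,\qquad b_t=1-\mu^2t=b+\mu^2(t_j-t).
$$
Then $z_t-2\sqrt t=(1-\mu\sqrt t)^2/\mu$ is of order $b_t^2$ and exceeds $2s_0$. Also $b\ge\tau$, $Nb^3\ge r$, and
$$
\int\frac{\rho_t(dx)}{z_t-x}=\mu,\qquad\int\frac{\rho_t(dx)}{(z_t-x)^2}=\frac{\mu^2}{b_t}.
$$
Let $m_n=N^{-1}\tr(z_t-U_t)^{-n}$. By \eqref{trace},
\begin{equation}\label{apriori}
m_1\le\mu+\frac{Cr}{Nb_t^2},\qquad m_2\le\frac{\mu^2}{b_t}+\frac{Cr}{Nb_t^4}\le\frac C{b_t},\qquad m_4\le\frac C{b_t^5}.
\end{equation}
Between deletions, It\^o's formula gives
$$
dm_1=\bigl((m_1-\mu)m_2+m_3/N\bigr)dt+d\mathcal M,\qquad d\la\mathcal M\ra=2N^{-2}m_4\,dt,
$$
with $\mathcal M$ a continuous martingale. Put $Y=b_t(\mu-m_1)$. By \eqref{apriori}, $Y\ge-Cr/(Nb_t)$, and so
\begin{equation}\label{Y}
dY\le\Bigl(m_2-\frac{\mu^2}{b_t}\Bigr)Y\,dt-b_t\,d\mathcal M\le\Bigl(\frac{Cr}{Nb_t^2}+\frac{Cr}{Nb_t^4}Y_+\Bigr)dt-b_t\,d\mathcal M.
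\end{equation}
Each deleted eigenvalue raises $Y$ by at most $C/(Nb_t)$. By \eqref{down}, $Y\le Cr/(Nb)$ at time $t_0$.

Let $n_i$ be the number of eigenvalues deleted between $U_{t_{i-1}}$ and $U_{t_i}$. Let $\Xi_i$ be the maximum, over all pairs $(j,b)$ as above with $j\ge i$, of
$$
Nb_{t_i}\sup_{t_{i-1}\le t\le t_i}\Bigl|\int_{t_{i-1}}^tb_s\,d\mathcal M_s\Bigr|.
$$
By \eqref{apriori}, each of these normalized martingales has quadratic variation at most $C\tau/b\le C$. There are at most $k\log_2N$ pairs, so the conditional expectation of $e^{\Xi_i}$ given the past is at most $N$. Together with Step 2, this shows that with probability at least $1-e^{-cJr}$,
\begin{equation}\label{budget}
\sum_{i\le J}(n_i+\Xi_i)\le4Jr^2.
\end{equation}
We work on this event from now on. Note that $\int_{t_0}^{t_j}rN^{-1}b_t^{-4}dt\le C$ and $\int_{t_0}^{t_j}rN^{-1}b_t^{-2}dt\le Cr/(Nb)\le Cs_0$. Applying Gronwall's inequality to \eqref{Y}, we get at time $t_j$
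\begin{equation}\label{local}
|m_1-\mu|\le\frac{C(S_j+s_0)}b,\qquad\text{where }S_j:=\frac1N\sum_{i=1}^j\frac{n_i+\Xi_i}{\tau+t_j-t_i}.
\end{equation}
By \eqref{budget}, $S_j=o(1)$ uniformly in $j\le J$. By \eqref{grid}, for each $i$ the sum of $(\tau+t_j-t_i)^{-1}$ over $j\ge i$ with $J/2<j\le J$ is at most $C\log N/(J\tau^2)$. Hence
\begin{equation}\label{sumS}
\tau\sum_{J/2<j\le J}(S_j+s_0)\le Cr^2N^{-2/3}\log N.
\end{equation}

{\bf Step 4:} We bound the gain of step $j\le J$. Write $U=U_{t_j}$ and $t=t_j$. Choose $b$ as in Step 3 with $K\le b^2/(S_j+s_0)\le4K$, where $K\ge4K_0$ is a large constant. Let $z>z'$ be the values of $z_{t_j}$ for $b$ and for $b/2$, and set $f(x)=(z'-x)^{-1}-(z-x)^{-1}$. By \eqref{local},
$$N^{-1}\tr f(U)\ge cb-Cb/K.$$
On $(-\infty,z')$ the function $f$ is increasing and $0\le f(x)\le Cb^2/(z'-x)^2$. Suppose that $\lambda_3(U)<2\sqrt t-Kb^2$. Then \eqref{trace}, applied to $\min(f,f(2\sqrt t-Kb^2))$, gives
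$$N^{-1}\tr f(U)\le\frac{Cr}{Nb^2}+\frac{Cb}{\sqrt K}\le\frac{Cb}{\sqrt K}.$$
For large $K$ this is a contradiction. Fixing such a $K$, we obtain
\begin{equation}\label{two}
\lambda_3(U)\ge2\sqrt t-Cb^2,\qquad\frac1N\tr(z-\widehat U)^{-1}\ge m_1-\frac C{Nb^2}\ge\frac1{\sqrt t}-Cb.
\end{equation}

Let $g\sim N(0,\alpha_jI/N)$ and $v=(z-\widehat U)^{-1}g$. Then $\e|v|^2\le\alpha_jm_2\le C\tau^2/b=o(\tau)$. By Gaussian concentration, $\p(|v|^2>\tau)\le\exp(-cNb^4/\tau)\le e^{-cr}$. Using $v$ or $0$ in the last maximum of \eqref{Gamma}, and recalling that $z>\lambda_3(U)$, we get
$$
\Gamma(g,U)\ge\frac\tau2\lambda_3(U)+\frac12g^T(z-\widehat U)^{-1}g\;1_{\{|v|^2\le\tau\}}.
$$
By \eqref{dom} and the rotational invariance of $g$, we have $\bar\Gamma_j(W_j)\ge\bar\Gamma_j(U)$. So \eqref{two} gives
$$
\bar\Gamma_j(W_j)\ge\tau\kappa(q_j)+\frac{\alpha_j}{2\kappa(q_j)}-C\tau b^2.
$$
Since $\alpha_j=\tau^2\kappa(q_j)\kappa'(q_j)+O(\tau^3)$, the first two terms sum to $\int_{q_j}^{q_{j+1}}\kappa+O(\tau^3)$. As $\tau^2\le b^2\le C(S_j+s_0)$, the proposition follows from \eqref{sumS}.
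\end{proof}

\subsection{Proof of Theorem \ref{path}}

It remains to pass from a single $\phi$ to a path. The next lemma bounds the stretching of the initial half circle.

\begin{lemma}\label{stretch}
For $1\le J<k$ there are random variables $L_J(\phi)$ with $\e L_J(\phi)^2\le N^{7J}$ such that on $\Omega$, for all $\phi,\phi'$,
$$
\max_{j\le J+1}|x_j(\phi)-x_j(\phi')|\le L_J(\phi)|\phi-\phi'|.
$$
\end{lemma}

\begin{proof}
Let $A_j=(\lambda_3(W_j)-W_j)_+$, extended by zero to $\mathbb R^N$. By \eqref{Gamma}, $g_j=(A_j+\nu_j)v_j$ for some $\nu_j\ge0$. Let $y_j$ be the length of the projection of $g_j$ onto the three leading eigenvectors of $W_j$. Since $A_j$ vanishes on them, $\nu_j\ge y_j$. Use primes for the objects associated with $\phi'$. Subtract the two equations and take the inner product with $v_j-v_j'$. As $A_j\succeq0$ and $|v_j|=|v_j'|\le1$, we get
$$
\frac{\nu_j+\nu_j'}2|v_j-v_j'|\le|g_j-g_j'|+\|A_j-A_j'\|.
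$$
Let $e_j=\max_{i\le j}|x_i-x_i'|$. Since $P_j=I-\tau^{-1}\sum_{i<j}v_iv_i^T$, we have $\|P_j-P_j'\|\le C\sqrt Ne_j$. On $\Omega$, $\lambda_3(W_j)$ is the third eigenvalue of $P_j\nabla^2h(x_j)P_j-C(I-P_j)$. The positive part is $1$-Lipschitz in the Hilbert--Schmidt norm. So the right side above is at most $CNe_j$, and
$$e_{j+1}\le N^2(1+1/y_j)e_j,\qquad e_1\le|\phi-\phi'|.$$
Take $L_J=\prod_{j=1}^JN^2(1+1/y_j)$. Given $\mathcal F_{j-1}$ and $W_j$, the variable $y_j$ is the length of a three-dimensional Gaussian vector with covariance $\alpha_jI/N$. Whatever its mean, the conditional expectation of $(1+1/y_j)^2$ is at most $CN/\alpha_j\le N^3$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{path}]
Fix $\phi$ and $1\le J<k$, and let $J'=\lfloor J/2\rfloor$. By Lemma \ref{markov} and $W_j\succeq\widehat W_j$, for $j\ge1$,
$$h(x_{j+1})-h(x_j)\ge\Gamma(g_j,W_j)+\zeta_{j+1}.$$
Since $\Gamma$ is convex and even in $g$, we have $\e[\Gamma(g_j,W_j)\mid\mathcal F_{j-1},W_j]\ge\bar\Gamma_j(W_j)$. The deviations of $\Gamma(g_j,W_j)$ from this conditional mean are sub-Gaussian martingale differences with variance proxy $C\tau^3/N$. So are the $\zeta_{j+1}$. The sum of either sequence over $J'<j\le J$ is below $-rN^{-2/3}$ with probability at most $\exp(-cr^2k^2/J)\le e^{-cJr}$. By Proposition \ref{edge}, the probability that $\Omega_0$ holds and
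\begin{equation}\label{block}
h(x_{J+1})-h(x_{J'+1})\ge\int_{q_{J'+1}}^{q_{J+1}}\kappa(s)\,ds-r^3N^{-2/3}
\end{equation}
fails is at most $3e^{-cJr}$.

Consider the nested grids $T_J=\pi N^{-30J}\mathbb Z\cap[0,\pi]$. Since
$$\sum_{J\ge1}|T_J|\bigl(3e^{-cJr}+N^{7J-40J}\bigr)\to0,$$
with high probability $\Omega$ and $\Omega_0$ hold, and for all $J<k$ and all $\phi\in T_J$ we have both \eqref{block} and $L_J(\phi)\le N^{20J}$. We work on this event.

Let $\phi\in T_{k-1}$. By Lemma \ref{stretch}, the points $x_j(\phi)$ with $j\le J+1$ are within $\pi N^{-10}$ of the corresponding points for the nearest element of $T_J$. So \eqref{block} holds for $\phi$ and every $J$, up to an additional error $CN^{-10}$. For the first step, the evenness of $h$ and \eqref{down} give
$$h(x_1)\ge\frac\tau2\lambda_2(W_0)-C\tau^2\ge\int_0^\tau\kappa(s)\,ds-CN^{-2/3}.$$
Sum \eqref{block} over $J=k-1,\lfloor(k-1)/2\rfloor,\ldots,1$. We obtain
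$$
h(x_k(\phi))\ge\ME-Cr^3N^{-2/3}\log N\qquad\text{for all }\phi\in T_{k-1}.
$$
Neighboring elements of $T_{k-1}$ give points $x_k$ within $\pi N^{-10}$ of each other. Join them by geodesic arcs and multiply by $\sqrt N$. Since $r^3\log N=o(N^a)$, the resulting path lies in $\mathcal L(N^{-2/3+a})$.

Finally, for $\phi=0$ all the multipliers $\nu_j$ are almost surely positive, so the maximizers $v_j$ are unique. Since $h$ is even and $x_1(\pi)=-x_1(0)$, induction gives $x_k(\pi)=-x_k(0)$.
\end{proof}

\section{Establishing the barriers}

We need two more lemmas. The first counts near maxima by a perturbation argument in the spirit of Chatterjee, Dembo and Ding \cite{CDD}.

\begin{lemma}\label{count}
For $0<E\le N$ and $0<\varepsilon<1$, let $\mathcal N(E,\varepsilon)$ be the largest size of a subset of $\mathcal A(E)$ in which distinct points satisfy $|R|\le1-\varepsilon$. Then $\e\sqrt{\log\mathcal N(E,\varepsilon)}\le C\sqrt{E/\varepsilon}$.
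\end{lemma}

\begin{proof}
Let $H_N'$ be an independent copy of $H_N$ and let $t=\sqrt{E/N}$. Since $\sqrt{1-t^2}H_N+tH_N'$ has the law of $H_N$,
$$
\e\max_{S_N}H_N\ge\sqrt{1-t^2}\Bigl(\e\max_{S_N}H_N-E\Bigr)+t\,\e\max_{\mathcal A(E)}H_N'.
$$
As $\e\max H_N\le CN$, this gives $\e\max_{\mathcal A(E)}H_N'\le C\sqrt{NE}$. If $|R(\sigma,\sigma')|\le1-\varepsilon$, then $H_N'(\sigma)-H_N'(\sigma')$ has variance at least $cN\varepsilon$. Sudakov's minoration, applied conditionally on $H_N$, finishes the proof.
\end{proof}

The second is the chain inequality familiar from Gromov hyperbolic spaces. Call a subset of $S_N$ \emph{$\delta$-ultrametric} if $R_{2,3}\ge\min(R_{1,2},R_{1,3})-\delta$ for all its triples for which this minimum is at least $1/4$. By Theorem \ref{ultra}, with high probability,
\begin{equation}\label{Lultra}
\mathcal L(\eta)\text{ is $C\eta^{1/3}$-ultrametric for all }\eta\ge N^{-2/3}.
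\end{equation}

\begin{lemma}\label{chain}
Let $\sigma^0,\ldots,\sigma^m$ lie in a $\delta$-ultrametric set, with consecutive overlaps at least $u$. If $u-\delta\lceil\log_2m\rceil\ge1/4$, then $R(\sigma^0,\sigma^m)\ge u-\delta\lceil\log_2m\rceil$.
\end{lemma}

\begin{proof}
Repeating the last point, we may assume that $m$ is a power of two. Dropping every other point halves $m$ and lowers $u$ by at most $\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We may assume that $a<2/9$ and $\varepsilon\le1/2$. Theorem \ref{ultra} with three equal points gives $\max H_N\le N\ME+N^{1/3}$ with high probability. Part $(ii)$ then follows from Theorem \ref{path}, applied with $a/2$.

For part $(i)$, let $E=N^{2/9-a}$. By Theorem \ref{path}, with high probability $\mathcal A(E)\subseteq\mathcal L(2N^{-2/3+a})$. By \eqref{Lultra}, $\mathcal A(E)$ is then $\delta$-ultrametric with $\delta=CN^{-2/9+a/3}$. By Lemma \ref{count} and Markov's inequality, $\mathcal N=\mathcal N(E,\varepsilon/8)$ satisfies $\log\mathcal N\le N^{2/9-a/2}$ with high probability.

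Take a set that attains $\mathcal N$ and add the antipodes of its points, which also lie in $\mathcal A(E)$. By maximality, the open caps $\{R>1-\varepsilon/8\}$ around these $2\mathcal N$ points cover $\mathcal A(E)$. The centers of two intersecting caps have overlap at least $1-\varepsilon/2$. Hence two points of the same component are joined by a chain in $\mathcal A(E)$ with at most $2\mathcal N+1$ steps and consecutive overlaps at least $1-\varepsilon/2$. Since
$$\delta\lceil\log_2(2\mathcal N+1)\rceil\le CN^{-a/6}\le\varepsilon/2,$$
Lemma \ref{chain} shows that their overlap is at least $1-\varepsilon$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{barrier}]
Apply Theorem \ref{main} with $a/2$. In $(i)$, every path from $\sigma$ to $\sigma'$ leaves $\mathcal A(N^{2/9-a/2})$. So $B_N(\sigma,\sigma')\ge N^{2/9-a/2}-N^{2/9-a}\ge N^{2/9-a}$.

For $(ii)$, consider the component of the open set $\{H_N>\max H_N-N^{1/3+a}\}$ that contains the path of Theorem \ref{main}$(ii)$. It is path connected. It is also symmetric, because it contains two antipodal points. The supremum of $H_N$ over this component is attained at one of its points $\sigma$. This point is a local maximum, and $B_N(\sigma,-\sigma)\le N^{1/3+a}$.
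\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{length}]
Assume \eqref{Lultra} and let $\delta=C\eta^{1/3}$. Let the path have finite length $\ell\sqrt N$, and note that $\ell\ge\sqrt\varepsilon$. Cut it into $m\le2\ell/\sqrt\varepsilon$ pieces of length at most $\sqrt{\varepsilon N}$. Consecutive cut points have overlap at least $1-\varepsilon/2$, while the endpoints have overlap less than $1-\varepsilon$. Lemma \ref{chain} forces $\delta\lceil\log_2m\rceil>\varepsilon/2$. Therefore $\ell\ge\frac14\sqrt\varepsilon\,2^{\varepsilon/(2\delta)}$.
\end{proof}

\end{document}
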